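\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\title{High-Frequency Decay under Komornik's Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tom}{T_{\omega}}
\newcommand{\eom}{e_{\omega}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\dO}{\partial\Omega}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
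\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{ex}{Example}

\begin{document}

\begin{abstract}
We determine how Komornik's Gramian feedback acts on the high frequencies of a conservative, exactly controllable system whose Gramians commute modulo compact operators. We prove this commutation for the wave equation with Dirichlet boundary control, when the domain is smooth with no contact of infinite order and the control coefficient is continuous. The feedback then multiplies a wave packet by an explicit factor at each reflection, and the essential growth bound of the closed loop is given by an average along the rays. If $\om$ is the prescribed rate and the weight is supported in $[0,\tau]$, the high-frequency decay rate of all these systems is at least $\tau^{-1}\log(1+e^{2\om\tau})$. Hence, for every horizon that gives observability, the decay rate is strictly larger than $2\om$ on an invariant subspace of finite codimension. The constant is optimal in the class of weights with parameters $\om$ and $\tau$.
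\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}
Let $A$ be the generator of a group and let
\begin{equation*}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0
\end{cases}
\end{equation*}
be exactly controllable in time $T$. There is an explicit way to stabilize such a system. One picks a nonincreasing \emph{weight} $w$ with $w(0)=1$, forms the Gramian
\begin{equation*}
\Lambda:=\int_0^\infty w(s)e^{-sA}BB^*e^{-sA^*}ds,
\end{equation*}
and closes the loop with $u=-B^*\Lambda^{-1}x$.

In finite dimension, D. L. Lukes \cite{Lukes} and D. L. Kleinman \cite{Kleinman} used the indicator function of $[0,T]$. M. Slemrod \cite{Slemrod} multiplied it by $e^{-2\om s}$ and obtained the decay rate $\om$ for bounded control operators. V. Komornik \cite{K97} added a linear tail on $[T,T+1/(2\om)]$ and reached the same rate with \emph{boundary controls}. A. Vest \cite{V1} proved that Komornik's closed loop is well posed, by conjugating it to a bounded perturbation of $-A^*$. Further feedbacks of Gramian type are constructed in \cite{MWY} and \cite{Nguyen}.

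For conservative systems, simulations and experiments \cite{Bourquin,Briffaut} show a rate close to $2\om$. J. M. Urquiza \cite{Urquiza} proved the rate $2\om$ when the exponential weight is kept on the whole half-line. For Komornik's weight and a system observable in time $T_0\le T$, Vest \cite[Theorem 4.2]{V2} obtained the rate $2\om-\alpha e^{-2\om(T-T_0)}$, where $\alpha$ depends on the system, on $T_0$ and on $\om$. This bound treats the finite horizon as a perturbation. It is useful for large $T$, and it stays below $2\om$.

These estimates do not describe the closed-loop motion, and since $\Lambda^{-1}$ is nonlocal, the feedback has no evident meaning as a boundary condition. We ask the following question: \emph{what does Komornik's feedback do to a wave when it hits the boundary?}

Consider the wave equation with the Dirichlet datum $b(x)u(t,x)$. Let a ray meet the boundary transversally at times $t_k$ and points $x_k$, making angles $\theta_k$ with the normal, and set $m_k:=2b(x_k)^2\cos\theta_k$. Under the assumptions listed below, a high-frequency wave packet follows the ray as in the free motion, and at time $t_k$ its amplitude is multiplied by
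\begin{equation}\label{mirror}
\frac{\sum_{j>k}w(t_j-t_k)m_j}{\sum_{j\ge k}w(t_j-t_k)m_j}.
\end{equation}
The boundary thus acts as a partial mirror, whose reflection coefficient depends on the future of the ray. This description leads to the exact high-frequency decay rate, and it shows that at high frequencies the finite horizon is always a gain.

\bigskip
The hypotheses and the closed loop are recalled in section \ref{Review}. Throughout, $A$ is skew-adjoint, the direct and observability inequalities hold, and $w$ is a Lipschitz weight on $[0,\infty)$ with support $[0,\tau]$, $\tau>T$, such that $-w'\ge2\om w$. We prove three things.
\begin{itemize}
\item[\textbullet]
Suppose that the Gramians with continuous weights commute modulo compact operators. Then we compute the closed-loop group modulo compact operators, and hence its high-frequency decay rate $\gamma$ (Theorem \ref{thmSymbol} in section \ref{Calkin}). The control operator may be unbounded.
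\item[\textbullet]
Under the same hypothesis (Theorem \ref{thmBound} in section \ref{Bound}),
\begin{equation}\label{introbound}
\gamma\ge\frac1\tau\log\big(1+e^{2\om\tau}\big)>2\om .
\end{equation}
The horizon does not have to be large, and the constants of the direct and observability inequalities do not enter the bound.
\item[\textbullet]
The hypothesis holds for the wave equation with Dirichlet boundary control, if the domain is smooth with no contact of infinite order and $b$ is continuous (Theorem \ref{thmWave} in section \ref{Waves}). Glancing and gliding rays are allowed. For a ball we find $\gamma$ explicitly, which shows that \eqref{introbound} is optimal in our class of weights (Proposition \ref{propBall}).
\end{itemize}
Finitely many eigenvalues may lie to the right of $-2\om$, and we prove nothing new about them. We also do not treat discontinuous coefficients $b$.

The model for our formula for $\gamma$ is G. Lebeau's formula for damped waves \cite{Lebeau}; see also \cite{BLR,KT} for boundary dissipation and \cite{KK} for pseudodifferential damping. For distributed controls, the symbol of the Gramian was studied by B. Dehman and G. Lebeau \cite{DL} and by G. Lebeau and M. Nodet \cite{LN}. For boundary controls, N. Burq and P. G\'erard \cite{BG} related the normal derivative to the reflection of defect measures. Finally, \eqref{introbound} is a weighted, continuous relative of the cyclic inequalities of Shapiro and Diananda. Its proof adapts the argument by blocks with which S. Sadov \cite{Sadov} obtained the constant $\log2$ in those inequalities. D. Sheremet \cite{Sheremet} has shown that Sadov's constant is sharp.

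\section{A short review of the feedback and of the closed-loop problem}\label{Review}
\subsection{Hypotheses and notations}
The state space $H$ and the control space $\cU$ are complex Hilbert spaces, identified with their duals, and $\dim H=\infty$. We write $\cK$ for the ideal of compact operators on $H$, and $\|R\|_\ess$ for the distance from $R\in\cL(H)$ to $\cK$. We use the hypotheses of \cite{K97,V1} in the conservative case.
\begin{itemize}
\item[\textbullet] {\bf(H1)} $A$ is skew-adjoint in $H$.
\item[\textbullet] {\bf(H2)} $B\in\cL(\cU,D(A)')$, so that $B^*\in\cL(D(A),\cU)$.
\item[\textbullet] {\bf(H3)} For every $L>0$ there is a constant $c_1(L)$ such that
\begin{equation*}
\int_0^L\|B^*e^{rA}y\|^2dr\le c_1(L)\|y\|^2,\qquad y\in D(A).
\end{equation*}
\item[\textbullet] {\bf(H4)} There are $T>0$ and $c_2>0$ such that
\begin{equation*}
\int_0^T\|B^*e^{rA}y\|^2dr\ge c_2\|y\|^2,\qquad y\in D(A).
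\end{equation*}
\end{itemize}
By density, $r\mapsto B^*e^{rA}y$ is defined in $L^2_{\text{loc}}(\R;\cU)$ for all $y\in H$. The group being unitary, both inequalities hold on any interval of the same length.

To a bounded Borel function $f$ with compact support we associate the \emph{Gramian} $G(f)\in\cL(H)$ given by
\begin{equation*}
(G(f)y,z):=\int_\R f(r)\,(B^*e^{rA}y,B^*e^{rA}z)\,dr .
\end{equation*}
It is self-adjoint if $f$ is real and nonnegative if $f\ge0$. Moreover,
\begin{equation}\label{shift}
e^{-sA}G(f)e^{sA}=G(f(\cdot-s)).
\end{equation}
If $f$ vanishes outside an interval of length $L$, the Cauchy--Schwarz inequality and (H3) give
\begin{equation}\label{CS}
\|G(f)\|\le c_1(L)\|f\|_\infty,\qquad
\|G(f)y\|^2\le c_1(L)\int_\R|f(r)|^2\|B^*e^{rA}y\|^2dr.
\end{equation}

\subsection{Construction of the closed loop}
Let $\om\ge0$ and $\tau>T$. We denote by $\cW(\om,\tau)$ the set of Lipschitz functions $w$ on $[0,\infty)$ that are positive on $[0,\tau)$, vanish on $[\tau,\infty)$, and satisfy
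\begin{equation*}
w(0)=1,\qquad p:=-w'\ge2\om w\quad\text{almost everywhere}.
\end{equation*}
We extend $w$ and $p$ by zero to $(-\infty,0)$, and we take for $p$ a bounded nonnegative Borel representative vanishing outside $(0,\tau)$. For $\om>0$ and $\Tom:=T+1/(2\om)$, Komornik's weight
\begin{equation*}
\eom(s):=\begin{cases}e^{-2\om s},&0\le s\le T,\\ 2\om e^{-2\om T}(\Tom-s),&T\le s\le\Tom,\end{cases}
\end{equation*}
belongs to $\cW(\om,\Tom)$.

From now on we fix $w\in\cW(\om,\tau)$ and set
\begin{equation*}
\Lambda:=G(w)\ge w(T)c_2I,\qquad K:=\Lambda^{-1}G(p)\in\cL(H).
\end{equation*}
Following \cite{V1}, we let $V(t)$ be the group generated by $A-K$ and we define the \emph{closed-loop group} by
\begin{equation*}
U(t):=\Lambda V(t)\Lambda^{-1}.
\end{equation*}
The justification given in \cite{V1,V2} for $\eom$ applies to $w$. Indeed, an integration by parts gives
\begin{equation*}
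(\Lambda Ay,z)+(\Lambda y,Az)=(G(p)y,z)-(B^*y,B^*z),
\end{equation*}
first on $D(A^2)$ and then on $D(A)$. This means that $\Lambda(A-K)y=\wA\Lambda y-BB^*y$ for $y\in D(A)$, where $\wA\in\cL(H,D(A)')$ is the extension of $A$. So $U(t)$ is generated by $A_U:=\wA-BB^*\Lambda^{-1}$, with domain $\Lambda D(A)$.

\begin{deff}
The \emph{high-frequency decay rate} is the opposite of the essential growth bound:
\begin{equation*}
\gamma:=-\lim_{t\to\infty}\frac1t\log\|U(t)\|_\ess .
\end{equation*}
\end{deff}

\begin{rk}
We recall the meaning of this number \cite[Corollary IV.2.11]{EN}. If $\beta<\gamma$, the spectrum of $A_U$ in the half-plane $\re\lambda\ge-\beta$ consists of finitely many eigenvalues of finite algebraic multiplicity. On the complementary spectral subspace, which is invariant and has finite codimension,
\begin{equation}\label{meaning}
\|U(t)x_0\|\le ce^{-\beta t}\|x_0\|,\qquad t\ge0.
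\end{equation}
If $\beta>\gamma$, then \eqref{meaning} fails on every closed subspace of finite codimension. The decay rate on the whole of $H$ is the smaller of $\gamma$ and $-\sup\{\re\lambda:\lambda\in\mathrm{Sp}(A_U)\}$.
\end{rk}

\section{The closed-loop group modulo compact operators}\label{Calkin}
In this section and the next one we add a fifth hypothesis.
\begin{itemize}
\item[\textbullet] {\bf(H5)} $G(f)G(g)-G(g)G(f)$ is compact for all $f,g\in C_c(\R)$.
\end{itemize}

\begin{deff}
Let $m$ be a positive Radon measure on $\R$. A sequence of unit vectors $y_n$, converging weakly to zero, \emph{has the profile} $m$ if
\begin{equation*}
G(f)y_n-\Big(\int f\,dm\Big)y_n\to0\qquad\text{for all }f\in C_c(\R).
\end{equation*}
We denote by $\fM$ the set of all profiles.
\end{deff}

A profile records when, and how strongly, a high-frequency solution is observed. Let $f$ decrease to the indicator function of a closed interval $I$. From (H3) and (H4) we see that $m(I)$ is bounded above in terms of the length of $I$, uniformly in $m\in\fM$, and that $m(I)\ge c_2$ if this length is $T$. We set
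\begin{gather*}
\ell_m(s):=\int_{(s,\infty)}w(r-s)\,dm(r),\qquad q_m(s):=\int_{(s,\infty)}p(r-s)\,dm(r),\\
\Theta_m(t):=\int_0^t\frac{q_m(s)}{\ell_m(s)}\,ds .
\end{gather*}
Using the intervals $[s+\delta,s+\delta+T]$ with $\delta\to0^+$ for the lower bound, we get
\begin{equation}\label{bounds}
w(T)c_2\le\ell_m(s)\le C,\qquad 0\le q_m(s)\le C,
\end{equation}
with $C$ independent of $m$ and $s$.

\begin{thm}\label{thmSymbol}
Assume (H1)--(H5) and let $w\in\cW(\om,\tau)$.
\begin{itemize}
\item[(a)] For all $t>0$ we have $\|V(t)\|_\ess=\max_{m\in\fM}e^{-\Theta_m(t)}$. Consequently,
\begin{equation}\label{rate}
\gamma=\lim_{t\to\infty}\frac1t\min_{m\in\fM}\Theta_m(t).
\end{equation}
\item[(b)] If $(y_n)$ has the profile $m$, if $t>0$ and if $m(\{0\})=m(\{t\})=0$, then
\begin{equation*}
U(t)y_n-\alpha_m(t)e^{tA}y_n\to0,\qquad\text{where}\quad\alpha_m(t):=\frac{\ell_m(t)}{\ell_m(0)}e^{-\Theta_m(t)}.
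\end{equation*}
\end{itemize}
\end{thm}

The proof relies on two lemmas. Let $\cG$ be the $C^*$-algebra generated by $I$, $\cK$ and the operators $G(f)$, $f\in C_c(\R)$. By (H5), $\cG/\cK$ is commutative.

\begin{lem}\label{lemChar}
The relation $\chi_m(G(f))=\int f\,dm$, $f\in C_c(\R)$, defines a bijection $m\mapsto\chi_m$ from $\fM$ onto the set of characters of $\cG/\cK$. For $R\in\cG$ we have
\begin{equation*}
\|R\|_\ess=\max_{m\in\fM}|\chi_m(R)|,
\end{equation*}
and $Ry_n-\chi_m(R)y_n\to0$ whenever $(y_n)$ has the profile $m$.
\end{lem}

The difficulty is that $w$ jumps at $0$ and that $p$ is discontinuous. If $B$ is unbounded, (H5) says nothing directly about $\Lambda$ and $K$, and $s\mapsto e^{-sA}Ke^{sA}$ need not be continuous in norm. We therefore regularize. Let $h_k(r):=1+kr$ on $[-1/k,0)$ and $h_k:=0$ elsewhere, so that $w_k:=w+h_k$ is continuous. Choose uniformly bounded continuous functions $p_k$, supported in $[0,\tau]$ and converging to $p$ in $L^2$. We set
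\begin{equation*}
\Lambda_k:=G(w_k)\ge\Lambda,\qquad K_k:=\Lambda_k^{-1}G(p_k),
\end{equation*}
and we let $V_k(t)$ be the group generated by $A-K_k$. The operators $K_k$ need not converge in norm, but the groups do.

\begin{lem}\label{lemApprox}
Under (H1)--(H4), $\|V_k(t)-V(t)\|\to0$ for every $t>0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmSymbol}]
(a) Set $W(t):=e^{-tA}V(t)$ and $W_k(t):=e^{-tA}V_k(t)$. By \eqref{shift},
\begin{equation*}
W_k'(s)=-G(w_k(\cdot-s))^{-1}G(p_k(\cdot-s))\,W_k(s),\qquad W_k(0)=I.
\end{equation*}
By \eqref{CS}, the coefficient of this equation is a norm-continuous function with values in $\cG$. Hence $W_k(t)\in\cG$ and
\begin{equation*}
\chi_m(W_k(t))=\exp\Big(-\int_0^t\frac{q_{m,k}(s)}{\ell_{m,k}(s)}\,ds\Big),
\end{equation*}
where $\ell_{m,k}(s):=\int w_k(r-s)\,dm(r)\ge\ell_m(s)$ and $q_{m,k}(s):=\int p_k(r-s)\,dm(r)$. Fubini's theorem shows that $\ell_{m,k}\to\ell_m$ and $q_{m,k}\to q_m$ in $L^1(0,t)$. With \eqref{bounds} and Lemma \ref{lemApprox} we obtain
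\begin{equation}\label{symbolW}
W(t)\in\cG,\qquad\chi_m(W(t))=e^{-\Theta_m(t)}.
\end{equation}
Lemma \ref{lemChar} now gives $\|W(t)\|_\ess$, which equals $\|V(t)\|_\ess$. Since $U(t)$ and $V(t)$ are conjugate by a fixed operator, \eqref{rate} follows.

(b) Suppose that $m(\{s\})=0$. We have $0\le h_k\le g_k$, where $g_k(r):=(1-k|r|)_+$. Using $\|Sy\|^2\le\|S\|(Sy,y)$ for $S\ge0$, we get
\begin{equation*}
\limsup_{n\to\infty}\|G(h_k(\cdot-s))y_n\|^2\le c_1(1)\int g_k(r-s)\,dm(r),
\end{equation*}
and the right side tends to zero as $k\to\infty$. Also $\ell_{m,k}(s)\to\ell_m(s)$. As $w=w_k-h_k$ with $w_k$ continuous, it follows that
\begin{equation*}
G(w(\cdot-s))y_n-\ell_m(s)y_n\to0 .
\end{equation*}
For $s=0$ this gives $\Lambda^{-1}y_n-\ell_m(0)^{-1}y_n\to0$. We conclude by using the case $s=t$, relation \eqref{symbolW} and the identity
\begin{equation*}
e^{-tA}U(t)=G(w(\cdot-t))\,W(t)\,\Lambda^{-1}.\qedhere
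\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemChar}]
Let $(y_n)$ have the profile $m$. The operators $R$ such that $Ry_n-cy_n\to0$ for some number $c$ form a closed algebra, on which $R\mapsto c$ is linear and multiplicative. This algebra contains $\cG$, and $c=0$ for compact $R$. This defines $\chi_m$.

Conversely, let $\chi$ be a character of $\cG/\cK$. The functional $f\mapsto\chi(G(f))$ is positive on $C_c(\R)$, so it is given by a measure $m$, which determines $\chi$. Choose real functions $f_j\in C_c(\R)$ such that every real $f\in C_c(\R)$ is a uniform limit of functions $f_j$ supported in a fixed interval. The nonnegative operator
\begin{equation*}
S_n:=\sum_{j\le n}\Big(G(f_j)-\int f_j\,dm\Big)^2
\end{equation*}
satisfies $\chi(S_n)=0$, so that $0$ lies in its essential spectrum. By Weyl's criterion we can choose inductively an orthonormal sequence with $(S_ny_n,y_n)\le1/n$. In view of \eqref{CS}, this sequence has the profile $m$. The formula for $\|R\|_\ess$ is the Gelfand--Naimark theorem.
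\end{proof}

\begin{proof}[Proof of Lemma \ref{lemApprox}]
Fix $t>0$ and introduce on $\cL(H)$ the seminorm
\begin{equation*}
N(R):=\sup_{\|y\|=1}\Big(\int_0^t\|Re^{sA}y\|^2ds\Big)^{1/2}.
\end{equation*}
It satisfies $N(SR)\le\|S\|N(R)$ and $N(R)\le\sqrt t\,\|R\|$. If $f$ is supported in $[-1,\tau]$, then \eqref{CS}, Fubini's theorem and (H3) give
\begin{equation}\label{NG}
N(G(f))^2\le c_1(\tau+1)\,c_1(t)\,\|f\|_{L^2}^2 .
\end{equation}
We call a sequence $(R_k)$ \emph{negligible} if it is bounded in $\cL(H)$ and $N(R_k)\to0$. By \eqref{NG}, the sequences $G(h_k)$ and $G(p-p_k)$ are negligible.

{\bf First step.} We show that $(K-K_k)$ is negligible. Let $\cR$ be the set of operators $S$ such that $(R_kS)$ is negligible whenever $(R_k)$ is. This is an algebra containing $I$. Since
\begin{equation*}
N(R_kS)\le N(R_kS')+\|R_k\|N(S-S'),
\end{equation*}
it is closed for the seminorm $N$, and hence for the operator norm.

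Suppose that $S(s):=e^{-sA}Se^{sA}$ is norm-continuous. Approximate it on $[0,t]$, within $\eps$, by a step function with values $S(s_1),\dots,S(s_J)$. From $Se^{sA}=e^{sA}S(s)$ we get
\begin{equation*}
N(R_kS)\le\sqrt J\,\|S\|N(R_k)+\eps\sqrt t\,\|R_k\|,
\end{equation*}
and therefore $S\in\cR$. This applies to $G(w_k)$ and $G(p_k)$. By \eqref{NG}, $\Lambda$ and $G(p)$ belong to $\cR$. So does $\Lambda^{-1}$, which is a norm limit of polynomials in $\Lambda$. Thus $K\in\cR$. The claim now follows from $\|\Lambda_k^{-1}\|\le\|\Lambda^{-1}\|$ and from
\begin{equation*}
K-K_k=\Lambda_k^{-1}\big(G(p-p_k)+G(h_k)K\big).
\end{equation*}

{\bf Second step.} The operators $V_k(s)$, $0\le s\le t$, are uniformly bounded, and
\begin{equation*}
V_k(t)y-V(t)y=\int_0^tV_k(t-s)(K-K_k)V(s)y\,ds .
\end{equation*}
Furthermore $V(s)y=e^{sA}y-\int_0^se^{sA}z(r)\,dr$, where $z(r):=e^{-rA}KV(r)y$ satisfies $\|z(r)\|\le C\|y\|$ on $[0,t]$. Hence
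\begin{align*}
\int_0^t\|(K-K_k)V(s)y\|\,ds
&\le\int_0^t\|(K-K_k)e^{sA}y\|\,ds+\int_0^t\!\!\int_0^t\|(K-K_k)e^{sA}z(r)\|\,ds\,dr\\
&\le\sqrt t\,(1+Ct)\,N(K-K_k)\,\|y\|,
\end{align*}
and the first step finishes the proof.
\end{proof}

\begin{ex}
Assume (H1)--(H4), and let $A$ have an orthonormal basis of eigenvectors $(e_j)_{j\in\mathbb Z}$ with eigenvalues $i\mu_j$. Suppose that $(\mu_j)$ is strictly increasing and that $\mu_{j+1}-\mu_j\to\infty$ as $|j|\to\infty$, as for an Euler--Bernoulli beam. For $f\in C_c^2(\R)$, the off-diagonal entries of $G(f)$ are $O(|\mu_j-\mu_k|^{-2})$, so their row sums tend to zero. By Schur's test, $G(f)-(\int f)\,\mathrm{diag}(\|B^*e_j\|^2)$ is compact. Hence (H5) holds, and every profile is a multiple of the Lebesgue measure. Formula \eqref{rate} gives $\gamma=1/\int w$. For Komornik's weight,
\begin{equation*}
\gamma=\frac{2\om}{1-\frac12e^{-2\om T}} .
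\end{equation*}
\end{ex}

\section{A cyclic inequality and the lower bound for the decay rate}\label{Bound}
For $\om\ge0$ and $s>0$ we set
\begin{equation*}
\Gamma_\om(s):=\frac1s\log\big(1+e^{2\om s}\big)=2\om+\frac1s\log\big(1+e^{-2\om s}\big).
\end{equation*}

\begin{thm}\label{thmBound}
Assume (H1)--(H5) and let $w\in\cW(\om,\tau)$. Then $\gamma\ge\Gamma_\om(\tau)$. In particular, Komornik's feedback satisfies
\begin{equation*}
\gamma\ge2\om+\frac1{\Tom}\log\big(1+e^{-1-2\om T}\big)
\end{equation*}
for every $\om>0$ and every $T$ as in (H4). It therefore satisfies \eqref{meaning}, with some $\beta>2\om$, on an invariant closed subspace of finite codimension.
\end{thm}

\begin{rk}
If $dm=a(s)\,ds$, then $\ell_m'=q_m-a$. Up to a bounded term, $\Theta_m(t)$ is then equal to
\begin{equation*}
\int_0^t\frac{a(s)}{\int_0^\tau w(r)a(s+r)\,dr}\,ds .
\end{equation*}
This is a continuous form of the sum $\sum_ia_i/(a_{i+1}+\dots+a_{i+k})$ studied in \cite{Sadov}.
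\end{rk}

The theorem follows from an estimate on a single block of length $\tau$.

\begin{lem}\label{lemBlock}
For every $m\in\fM$ and $s_0\in\R$,
\begin{equation*}
\int_{s_0}^{s_0+\tau}\frac{q_m(s)}{\ell_m(s)}\,ds\ge\log\Big(e^{2\om\tau}+\frac{\ell_m(s_0+\tau)}{\ell_m(s_0)}\Big).
\end{equation*}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmBound}]
We add the inequalities of the lemma for $s_0=0,\tau,\dots,(n-1)\tau$. The function $x\mapsto\log(e^{2\om\tau}+e^x)$ is convex, so Jensen's inequality gives
\begin{equation*}
\frac1n\Theta_m(n\tau)\ge\log\Big(e^{2\om\tau}+\Big(\frac{\ell_m(n\tau)}{\ell_m(0)}\Big)^{1/n}\Big).
\end{equation*}
By \eqref{bounds}, the right side tends to $\log(e^{2\om\tau}+1)$ uniformly in $m$. It remains to apply \eqref{rate}. For Komornik's weight we have $\tau=\Tom$ and $2\om\Tom=1+2\om T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemBlock}]
Set $d\widetilde m(r):=e^{-2\om r}dm(r)$. Let $\widetilde w(s):=e^{2\om s}w(s)$ for $s\ge0$ and $\widetilde w(s):=1$ for $s<0$. The function $\widetilde w$ is Lipschitz and nonincreasing on $\R$. For $s_0\le s\le s_0+\tau$ we define
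\begin{equation}\label{defF}
F(s):=\int_{(s_0,\infty)}\widetilde w(r-s)\,d\widetilde m(r)=\widetilde m((s_0,s])+e^{-2\om s}\ell_m(s).
\end{equation}
By Fubini's theorem, $F$ is Lipschitz and, almost everywhere,
\begin{equation}\label{derF}
F'(s)=e^{-2\om s}\big(q_m(s)-2\om\ell_m(s)\big)\ge0 .
\end{equation}
Since $F(s)\ge e^{-2\om s}\ell_m(s)$, we have $q_m/\ell_m\ge2\om+F'/F$. Therefore
\begin{equation*}
\int_{s_0}^{s_0+\tau}\frac{q_m}{\ell_m}\,ds\ge2\om\tau+\log\frac{F(s_0+\tau)}{F(s_0)} .
\end{equation*}
Now $\widetilde w\le1$ and $\widetilde w$ vanishes on $[\tau,\infty)$, so that $F(s_0)\le\widetilde m((s_0,s_0+\tau])$. By \eqref{defF},
\begin{equation*}
F(s_0+\tau)\ge F(s_0)+e^{-2\om(s_0+\tau)}\ell_m(s_0+\tau).
\end{equation*}
We conclude by dividing by $F(s_0)=e^{-2\om s_0}\ell_m(s_0)$.
\end{proof}

\section{The wave equation with Dirichlet boundary control}\label{Waves}
\subsection{Rays and profiles}
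Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain of class $C^\infty$, with outward unit normal $\nu$. We assume that no line has a contact of infinite order with $\dO$. This holds, for instance, if $\dO$ is analytic. Let $b$ be a continuous real function on $\dO$, and consider
\begin{equation}\label{wave}
\begin{cases}
\partial_t^2\eta-\Delta\eta=0&\text{in }\R\times\Omega,\\
\eta=bu&\text{on }\R\times\dO .
\end{cases}
\end{equation}
The state $(\eta,\partial_t\eta)$ lies in $L^2(\Omega)\times H^{-1}(\Omega)$. We identify it isometrically with $(\Delta_D^{-1}\partial_t\eta,\eta)$, where $\Delta_D$ is the Dirichlet Laplacian. Then \eqref{wave} takes the abstract form with $\cU=L^2(\dO)$ and
\begin{gather*}
H=H_0^1(\Omega)\times L^2(\Omega),\qquad\|y\|^2=\int_\Omega|\nabla y_1|^2+|y_2|^2,\\
Ay=(y_2,\Delta_Dy_1),\qquad B^*y=b\,\partial_\nu y_1 .
\end{gather*}
We write $\xi_y$ for the solution of the homogeneous Dirichlet problem with initial data $y$, so that $e^{tA}y=(\xi_y(t),\partial_t\xi_y(t))$.

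Hypotheses (H1) and (H2) are clear. Hypothesis (H3) is a case of the trace estimate of \cite{LLT}: if $\partial_t^2\xi-\Delta\xi=g$, if $\xi=0$ on the boundary and if $\xi$ has the data $y$ at time $t_0$, then
\begin{equation}\label{hidden}
\|\partial_\nu\xi\|_{L^2(I\times\dO)}\le C\big(\|y\|+\|g\|_{L^1(I;L^2(\Omega))}\big)
\end{equation}
for every interval $I\ni t_0$ of length at most $2$, with $C$ independent of $I$. We assume (H4). It holds under the geometric control condition \cite{BLR,BG}.

Let $\Sigma$ be the compact space obtained from $\overline\Omega\times S^{d-1}$ by identifying $(x,v)$ with $(x,v-2(v\cdot\nu)\nu)$ for $x\in\dO$. Under our assumption on $\dO$, the generalized rays of Melrose and Sj\"ostrand define a continuous flow $\Phi_t$ on $\Sigma$ (see \cite{MS} and \cite[Section 24.3]{Hor}). We denote by $x_\rho(t)\in\overline\Omega$ the position of $\Phi_t\rho$. On a bounded time interval, a ray consists of finitely many segments and finitely many gliding arcs, the latter being geodesics of $\dO$. Its direction jumps only at the transversal reflections. Hence, in the sense of distributions,
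\begin{equation}\label{newtonray}
x_\rho''=-\nu(x_\rho)\,\pi_\rho,\qquad\pi_\rho:=\sum_k2\cos\theta_k\,\delta_{t_k}+\kappa_\rho(t)\,dt .
\end{equation}
Here $t_k$ are the times of transversal reflection and $\theta_k\in[0,\pi/2)$ are the angles with the normal. The function $\kappa_\rho\ge0$ is the curvature of the ray on the gliding arcs, and is zero elsewhere. We set
\begin{equation*}
m_\rho:=b(x_\rho)^2\,\pi_\rho,\qquad\ell_\rho:=\ell_{m_\rho}.
\end{equation*}

Let $\rho=(x_0,v)$ with $x_0\in\Omega$, and fix a nonzero $g\in C_c^\infty(\R^d)$. The \emph{wave packet} at $\rho$ is the sequence, defined for large $n$,
\begin{equation*}
y_n:=\frac{(g_n,-in\,g_n)}{\|(g_n,-in\,g_n)\|},\qquad g_n(x):=e^{in\,v\cdot x}g\big(\sqrt n(x-x_0)\big).
\end{equation*}
It converges weakly to zero in $H$.

\begin{thm}\label{thmWave}
Let $\Omega$ and $b$ be as above, assume (H4), and let $w\in\cW(\om,\tau)$.
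\begin{itemize}
\item[(a)] Hypothesis (H5) holds and $\fM=\{m_\rho:\rho\in\Sigma\}$. Consequently,
\begin{equation*}
\gamma=\lim_{t\to\infty}\frac1t\min_{\rho\in\Sigma}\Theta_{m_\rho}(t)\ge\Gamma_\om(\tau)>2\om .
\end{equation*}
\item[(b)] Let $t>0$ and $\rho\in\Sigma$ be such that $x_\rho(0)$ and $x_\rho(t)$ belong to $\Omega$. The wave packet at $\rho$ satisfies $U(t)y_n-\alpha\,e^{tA}y_n\to0$, where
\begin{equation*}
\alpha=\prod_{0<t_k<t}\frac{\ell_\rho(t_k)}{\ell_\rho(t_k)+m_\rho(\{t_k\})}\;
\exp\Big(-\int_0^t\frac{b(x_\rho(s))^2\kappa_\rho(s)}{\ell_\rho(s)}\,ds\Big).
\end{equation*}
\end{itemize}
\end{thm}

For a ray without gliding arcs, the factors of this product are the numbers \eqref{mirror}.

Let us give the idea of the proof. The operators that measure the position of the energy at different times commute modulo $\cK$. The centre of energy obeys a law similar to \eqref{newtonray}, with $|\partial_\nu\xi|^2$ in the role of $\pi_\rho$. This law allows us to express the Gramians in terms of positions, with no further analysis near the glancing rays.

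For real $\phi\in C^\infty(\overline\Omega)$ we set
\begin{equation*}
M_\phi y:=(\phi y_1,\phi y_2),\qquad M_\phi(t):=e^{-tA}M_\phi e^{tA}.
\end{equation*}
Let $\cP$ be the $C^*$-algebra generated by $\cK$ and all the operators $M_\phi(t)$.

\begin{prop}\label{propEgorov}
There is a $*$-homomorphism $\sigma:\cP\to C(\Sigma)$ such that
\begin{equation*}
\sigma(M_\phi(t))(\rho)=\phi(x_\rho(t))\qquad\text{and}\qquad\|R\|_\ess=\max_\Sigma|\sigma(R)|\quad\text{for all }R\in\cP.
\end{equation*}
If $x_\rho(0)\in\Omega$, the wave packet at $\rho$ satisfies $Ry_n-\sigma(R)(\rho)\,y_n\to0$ for all $R\in\cP$.
\end{prop}

For $f\in C_c(\R)$ and $a\in C(\dO)$ we define $G(f;a)\in\cL(H)$ by
\begin{equation*}
(G(f;a)y,z):=\int_\R\int_{\dO}f(t)\,a\,\partial_\nu\xi_y\,\overline{\partial_\nu\xi_z},
\end{equation*}
so that $G(f)=G(f;b^2)$.

\begin{prop}\label{propGramian}
The operator $G(f;a)$ belongs to $\cP$, and
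\begin{equation*}
\sigma(G(f;a))(\rho)=\int_\R f(t)\,a(x_\rho(t))\,d\pi_\rho(t).
\end{equation*}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thmWave}]
(a) By Proposition \ref{propGramian}, $\cG\subset\cP$. A commutator in $\cP$ has symbol zero, so it is compact by Proposition \ref{propEgorov}. This gives (H5). Moreover, $\sigma$ identifies $\cG/\cK$ with a unital $C^*$-subalgebra of $C(\Sigma)$. The characters of such a subalgebra are the evaluations at the points of $\Sigma$. Since $\sigma(G(f))(\rho)=\int f\,dm_\rho$, Lemma \ref{lemChar} shows that $\fM=\{m_\rho\}$. We then apply Theorems \ref{thmSymbol} and \ref{thmBound}.

(b) By the two propositions, the wave packet has the profile $m=m_\rho$, which has no atom at $0$ or at $t$. So Theorem \ref{thmSymbol}(b) applies, and we only have to compute $\alpha_m(t)$. As in \eqref{defF} and \eqref{derF} with $\om=0$, the function $\ell_\rho(s)+m((0,s])$ is Lipschitz on $[0,t]$, with derivative $q_m$. Thus $\ell_\rho$ is right-continuous, it jumps by $-m(\{t_k\})$ at $t_k$, and between these times $\ell_\rho'=q_m-b(x_\rho)^2\kappa_\rho$. Therefore
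\begin{equation*}
\log\frac{\ell_\rho(t)}{\ell_\rho(0)}=\Theta_m(t)-\int_0^t\frac{b(x_\rho)^2\kappa_\rho}{\ell_\rho}\,ds+\sum_{0<t_k<t}\log\frac{\ell_\rho(t_k)}{\ell_\rho(t_k)+m(\{t_k\})},
\end{equation*}
that is, $\alpha_m(t)=\alpha$.
\end{proof}

\subsection{The position operators}
We begin with some elementary facts. The operator $M_\phi$ preserves $D(A)$, and its commutator with $A$ is bounded, because
\begin{equation*}
(AM_\phi-M_\phi A)y=(0,\,2\nabla\phi\cdot\nabla y_1+y_1\Delta\phi).
\end{equation*}
Hence $t\mapsto M_\phi(t)$ is Lipschitz in norm. Let $e_y:=|\partial_t\xi_y|^2+|\nabla\xi_y|^2$ be the energy density, and define the compact operator $C_\phi$ by $(C_\phi y,z):=\int_\Omega y_1\nabla\phi\cdot\nabla\overline{z_1}$. With $C_\phi(t):=e^{-tA}C_\phi e^{tA}$, we have
\begin{equation}\label{energy}
\big((M_\phi(t)-C_\phi(t))y,y\big)=\int_\Omega\phi\,e_y(t)\,dx .
\end{equation}
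In particular $M_\phi(t)^*-M_\phi(t)$ is compact. Finally, for $y\in D(A)$ and $1\le j\le d$, Green's formula and the Rellich identity give
\begin{equation}\label{newton}
\frac d{dt}\int_\Omega x_je_y\,dx=-2\re\int_\Omega\overline{\partial_t\xi_y}\,\partial_j\xi_y\,dx,\qquad
\frac{d^2}{dt^2}\int_\Omega x_je_y\,dx=-\int_{\dO}\nu_j|\partial_\nu\xi_y|^2 .
\end{equation}

We also need the propagation theorem for microlocal defect measures. A \emph{test operator} is the sum of two compactly supported classical pseudodifferential operators of order zero, one supported in $\R\times\Omega$ and the other tangential near $\R\times\dO$. The compressed characteristic set of the wave operator, modulo dilations, is $\R\times\{+,-\}\times\Sigma$, the sign being that of the time frequency.

\begin{thm}[Lebeau \cite{Lebeau}; Burq and Lebeau \cite{BL}]\label{thmDefect}
Let $\Omega$ be as above and let $y_n\rightharpoonup0$ in $H$. After extraction of a subsequence, there is a unique positive Radon measure on $\R\times\{+,-\}\times\Sigma$ such that, for every test operator $Q$, the numbers $(Q\xi_{y_n},\xi_{y_n})_{H^1(\R\times\Omega)}$ converge to the integral of the principal symbol of $Q$. This measure is invariant under the maps $(t,\pm,\rho)\mapsto(t+s,\pm,\Phi_s\rho)$.
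\end{thm}

\begin{proof}[Proof of Proposition \ref{propEgorov}]
The second step below is a concrete form of the multiplicative domain argument of M.-D. Choi \cite{Choi}.

{\bf First step.} Let $\mathbf y=(y_n)$ be a sequence that has a measure as in Theorem \ref{thmDefect}, and add up the contributions of the two signs. By invariance, the resulting measure is the image of $dt\otimes\mu$ under $(t,\rho)\mapsto(t,\Phi_t\rho)$, for a unique finite positive measure $\mu=\mu[\mathbf y]$ on $\Sigma$. We take $Q=f(t)\phi(x)$ with $f\in C_c^\infty(\R)$. As $\xi_{y_n}\to0$ in $L^2$ on bounded time intervals, \eqref{energy} gives
\begin{equation*}
\int_\R f(t)(M_\phi(t)y_n,y_n)\,dt\to\int_\R f(t)\int_\Sigma\phi(x_\rho(t))\,d\mu(\rho)\,dt .
\end{equation*}
The functions $t\mapsto(M_\phi(t)y_n,y_n)$ are uniformly Lipschitz, so that for every $t$,
\begin{equation}\label{limit}
(M_\phi(t)y_n,y_n)\to\int_\Sigma\phi(x_\rho(t))\,d\mu(\rho).
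\end{equation}

Now let $Z$ be a space of weakly null sequences, of finite dimension $J$. We extract one subsequence along which all the sequences $\mathbf z^j+i^l\mathbf z^k$ have measures, where $(\mathbf z^j)$ is a basis of $Z$. By polarization and by the uniqueness in Theorem \ref{thmDefect}, every $\mathbf z\in Z$ then has a measure, and $\mathbf z\mapsto\mu[\mathbf z]$ is a nonnegative Hermitian form with values in the measures on $\Sigma$. Its matrix has a positive semidefinite density with respect to some finite positive measure $\mu_0$. The square root of this density yields a linear map $\mathbf z\mapsto\widehat{\mathbf z}$ from $Z$ to $L^2(\Sigma,\mu_0;\C^J)$ such that $d\mu[\mathbf z]=|\widehat{\mathbf z}|^2d\mu_0$. The polarized form of \eqref{limit} reads
\begin{equation}\label{limit2}
(M_\phi(t)z_n,z_n')\to\int_\Sigma\phi(x_\rho(t))\,(\widehat{\mathbf z},\widehat{\mathbf z'})_{\C^J}\,d\mu_0,\qquad\mathbf z,\mathbf z'\in Z.
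\end{equation}

{\bf Second step.} Let $M=M_\phi(t)$ and $\sigma_M(\rho):=\phi(x_\rho(t))$, and suppose that $\mathbf z$ and $M\mathbf z$ belong to $Z$. We apply \eqref{limit2} to the functions $1$, $\phi$ and $\phi^2$. Since $M_{\phi^2}(t)=M^2$, we find
\begin{equation*}
\int_\Sigma\big|\widehat{M\mathbf z}-\sigma_M\widehat{\mathbf z}\big|^2d\mu_0
=\lim_{n\to\infty}\Big[(M^*Mz_n,z_n)-2\re(M^2z_n,z_n)+(M^2z_n,z_n)\Big].
\end{equation*}
The limit is zero because $M^*-M$ is compact. Thus $\widehat{M\mathbf z}=\sigma_M\widehat{\mathbf z}$.

Let $R$ be a noncommutative polynomial in finitely many operators $M_\phi(t)$, and let $\sigma_R\in C(\Sigma)$ be the same polynomial in the corresponding functions $\sigma_M$. Given a weakly null sequence $\mathbf y$, we take for $Z$ the span of its images under all words of length at most $\deg R$ in these operators. By induction on the length, $\widehat{R\mathbf y}=\sigma_R\widehat{\mathbf y}$. Hence, along a subsequence,
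\begin{equation}\label{normlimit}
\|Ry_n\|^2\to\int_\Sigma|\sigma_R|^2\,d\mu[\mathbf y].
\end{equation}
The essential norm of $R$ is the supremum of $\limsup\|Ry_n\|$ over the weakly null sequences of unit vectors. For such sequences $\mu[\mathbf y]$ is a probability measure. It follows that $\|R\|_\ess\le\max|\sigma_R|$.

{\bf Third step.} Let $(y_n)$ be the wave packet at $\rho=(x_0,v)$, and let $\mu$ be the measure of a subsequence. By \eqref{limit} with $t=0$, $\mu$ is a probability measure carried by the points $(x_0,v')$, $v'\in S^{d-1}$. For small $t$ and large $n$, the solution $\xi_{y_n}(t)$ vanishes near $\dO$. By \eqref{newton}, its centre of energy then moves with a constant velocity, and this velocity tends to $v$. So \eqref{limit} with $\phi=x_j$ gives $\int v'\,d\mu=v$. As $v$ and $v'$ are unit vectors, $\mu=\delta_\rho$.

We apply \eqref{normlimit} to $R-\sigma_R(\rho)I$. The subsequence being arbitrary, we get $Ry_n-\sigma_R(\rho)y_n\to0$, and therefore $|\sigma_R(\rho)|\le\|R\|_\ess$. The points $\rho$ lying over $\Omega$ are dense in $\Sigma$, so $\|R\|_\ess=\max|\sigma_R|$. Thus $R\mapsto\sigma_R$ is a well-defined isometric $*$-homomorphism on a dense $*$-subalgebra of $\cP/\cK$. We extend it by continuity, and the assertion on wave packets extends with it.
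\end{proof}

\subsection{The Gramians in terms of the position operators}
\begin{proof}[Proof of Proposition \ref{propGramian}]
By \eqref{hidden}, $\|G(f;a)\|\le C\|f\|_\infty\|a\|_\infty$ when $f$ is supported in a fixed interval. So we may assume that $f$ and $a$ are smooth and real.

{\bf First step.} Suppose that $a=\nu_j$. We multiply the second identity in \eqref{newton} by $f$ and integrate by parts in time. With \eqref{energy}, this gives
\begin{equation*}
G(f;\nu_j)=-\int_\R f''(t)\big(M_{x_j}(t)-C_{x_j}(t)\big)\,dt .
\end{equation*}
The integrand is norm-continuous with values in $\cP$, and $C_{x_j}(t)$ is compact. Hence $G(f;\nu_j)\in\cP$ and, by \eqref{newtonray},
\begin{equation*}
\sigma(G(f;\nu_j))(\rho)=-\int_\R f''(t)\,x_{\rho,j}(t)\,dt=\int_\R f(t)\,\nu_j(x_\rho(t))\,d\pi_\rho(t).
\end{equation*}

{\bf Second step.} For general $a$, let $\psi_j\in C^\infty(\overline\Omega)$ be a real extension of $a\nu_j$, so that $a=\sum_j\psi_j\nu_j$ on $\dO$. Let $0<\eps<1$, $s_k:=k\eps$ and $I_k:=[s_k-\eps,s_k+\eps]$. With a smooth nonnegative partition of unity we write $f=\sum_kf_k$, where $f_k$ is supported in $I_k$. Only $O(1/\eps)$ terms are nonzero, and the sums below run over these terms. We set
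\begin{equation*}
R_\eps:=\sum_{j,k}G(f_k;\nu_j)\,M_{\psi_j}(s_k)\in\cP .
\end{equation*}

Let $y,z\in D(A)$ and put $\zeta_{jk}:=\psi_j\xi_y-\xi_{y^{jk}}$, where $y^{jk}:=M_{\psi_j}(s_k)y$. The function $\zeta_{jk}$ vanishes on the boundary, has zero Cauchy data at time $s_k$, and satisfies
\begin{equation*}
(\partial_t^2-\Delta)\zeta_{jk}=-2\nabla\psi_j\cdot\nabla\xi_y-\xi_y\Delta\psi_j .
\end{equation*}
The right side is bounded in $L^2(\Omega)$ by $C\|y\|$ at each time. By \eqref{hidden},
\begin{equation*}
\|\partial_\nu\zeta_{jk}\|_{L^2(I_k\times\dO)}\le C\eps\|y\| .
\end{equation*}
Since $\partial_\nu(\psi_j\xi_y)=\psi_j\partial_\nu\xi_y$, we obtain
\begin{align*}
\big|((G(f;a)-R_\eps)y,z)\big|
&=\Big|\sum_{j,k}\int_{I_k}\int_{\dO}f_k\,\nu_j\,\partial_\nu\zeta_{jk}\,\overline{\partial_\nu\xi_z}\Big|\\
&\le C\eps\|y\|\sum_k\|\partial_\nu\xi_z\|_{L^2(I_k\times\dO)}\le C\sqrt\eps\,\|y\|\,\|z\| .
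\end{align*}
In the last inequality we used Cauchy--Schwarz in $k$, the bounded overlap of the intervals $I_k$, and \eqref{hidden}. Thus $R_\eps\to G(f;a)$ in norm, and $G(f;a)\in\cP$. Finally, by the first step and the continuity of $x_\rho$,
\begin{equation*}
\sigma(R_\eps)(\rho)=\sum_{j,k}\int_\R f_k(t)\,\nu_j(x_\rho(t))\,\psi_j(x_\rho(s_k))\,d\pi_\rho(t)\to\int_\R f(t)\,a(x_\rho(t))\,d\pi_\rho(t).\qedhere
\end{equation*}
\end{proof}

\begin{rk}
A distributed control is simpler. Let $B^*y=by_2$ with a real $b\in C^\infty(\overline\Omega)$, and assume (H4). Multiplying the wave equation by $fb^2\overline{\xi_y}$, we see that $G(f)-\frac12\int f(t)M_{b^2}(t)\,dt$ is compact for $f\in C_c^1(\R)$. So Theorem \ref{thmWave}(a) holds again, with $m_\rho=\frac12b(x_\rho(t))^2\,dt$.
\end{rk}

\subsection{The ball and the optimality of the lower bound}
If $\Omega$ is a ball of diameter $L$ and $b=1$, then (H4) holds for every $T>L$ (see \cite{Lions}).

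\begin{prop}\label{propBall}
Let $\Omega$ be a ball of diameter $L<T$, let $b=1$ and let $w\in\cW(\om,\tau)$. Then
\begin{equation}\label{ball}
\gamma=\inf_{0<h\le L}\gamma_h,\qquad\gamma_h:=\frac1h\log\bigg(1+\frac1{\sum_{k\ge1}w(kh)}\bigg).
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] For given $\om\ge0$ and $\tau>0$, the number $\Gamma_\om(\tau)$ is the infimum of $\gamma$ over all systems that satisfy (H1)--(H5) with some $T<\tau$ and all weights in $\cW(\om,\tau)$.
\item[(b)] For Komornik's weight with given $\om>0$ and $T>0$, the infimum of $\gamma$ over all systems that satisfy (H1)--(H5) lies between $\Gamma_\om(\Tom)$ and $\Gamma_\om(T)$.
\end{itemize}
\end{prop}

\begin{proof}
A ray either consists of chords of a constant length $h\in(0,L]$, or glides along a great circle. In the first case, $m=m_\rho=c\sum_k\delta_{t_0+kh}$ with $c=2h/L$. The function $q_m/\ell_m$ is then $h$-periodic. On $(t_0,t_0+h)$ we have $\ell_m'=q_m$, and $\ell_m$ increases from $c\sum_{k\ge1}w(kh)$ to $c\sum_{k\ge0}w(kh)$. So the mean value of $q_m/\ell_m$ is $\gamma_h$. In the second case, $m_\rho=(2/L)\,dt$, and $q_m/\ell_m$ is the constant $1/\int w=\lim_{h\to0}\gamma_h$. By \eqref{bounds}, $\Theta_m(t)$ differs from $t$ times the mean value by a quantity bounded uniformly in $\rho$ and $t$. Theorem \ref{thmWave} now gives \eqref{ball}.

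If $w(s)=e^{-2\om s}$ on $[0,T]$, then
\begin{equation*}
\gamma\le\gamma_L\le\frac1L\log\Big(1+\frac1{w(L)}\Big)=\Gamma_\om(L).
\end{equation*}
For (b) we take $w=\eom$ and let $L\to T$. For (a) we take
\begin{equation*}
w(s):=e^{-2\om s}\min\Big\{1,\frac{(\tau-s)_+}{\tau-T}\Big\},
\end{equation*}
which belongs to $\cW(\om,\tau)$, and let $L<T$ both tend to $\tau$. In both cases the lower bound is Theorem \ref{thmBound}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR}
{\sc C.~Bardos, G.~Lebeau, and J.~Rauch}, {\em Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim., 30 (1992), pp.~1024--1065.

\bibitem{Bourquin}
{\sc F.~Bourquin, M.~Joly, M.~Collet, and L.~Ratier}, {\em An efficient feedback control algorithm for beams: experimental investigations}, J. Sound Vibration, 278 (2004), pp.~181--206.

\bibitem{Briffaut}
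{\sc J.-S. Briffaut}, {\em M\'ethodes num\'eriques pour le contr\^ole et la stabilisation rapide des grandes structures flexibles}, PhD thesis, \'Ecole Nationale des Ponts et Chauss\'ees, 1999.

\bibitem{BG}
{\sc N.~Burq and P.~G\'erard}, {\em Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes}, C. R. Acad. Sci. Paris S\'er. I Math., 325 (1997), pp.~749--752.

\bibitem{BL}
{\sc N.~Burq and G.~Lebeau}, {\em Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e}, Ann. Sci. \'Ecole Norm. Sup. (4), 34 (2001), pp.~817--870.

\bibitem{Choi}
{\sc M.-D. Choi}, {\em A Schwarz inequality for positive linear maps on $C^*$-algebras}, Illinois J. Math., 18 (1974), pp.~565--574.

\bibitem{DL}
{\sc B.~Dehman and G.~Lebeau}, {\em Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time}, SIAM J. Control Optim., 48 (2009), pp.~521--550.

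\bibitem{EN}
{\sc K.-J. Engel and R.~Nagel}, {\em One-Parameter Semigroups for Linear Evolution Equations}, Springer-Verlag, New York, 2000.

\bibitem{Hor}
{\sc L.~H\"ormander}, {\em The Analysis of Linear Partial Differential Operators III}, Springer-Verlag, Berlin, 1985.

\bibitem{KK}
{\sc B.~Keeler and P.~Kleinhenz}, {\em Sharp exponential decay rates for anisotropically damped waves}, arXiv:2009.10832.

\bibitem{Kleinman}
{\sc D.~L. Kleinman}, {\em An easy way to stabilize a linear constant system}, IEEE Trans. Automat. Control, 15 (1970), p.~692.

\bibitem{KT}
{\sc H.~Koch and D.~Tataru}, {\em On the spectrum of hyperbolic semigroups}, Comm. Partial Differential Equations, 20 (1995), pp.~901--937.

\bibitem{K97}
{\sc V.~Komornik}, {\em Rapid boundary stabilization of linear distributed systems}, SIAM J. Control Optim., 35 (1997), pp.~1591--1613.

\bibitem{LLT}
{\sc I.~Lasiecka, J.-L. Lions, and R.~Triggiani}, {\em Nonhomogeneous boundary value problems for second order hyperbolic operators}, J. Math. Pures Appl. (9), 65 (1986), pp.~149--192.

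\bibitem{Lebeau}
{\sc G.~Lebeau}, {\em \'Equation des ondes amorties}, in Algebraic and Geometric Methods in Mathematical Physics (Kaciveli, 1993), Kluwer, Dordrecht, 1996, pp.~73--109.

\bibitem{LN}
{\sc G.~Lebeau and M.~Nodet}, {\em Experimental study of the HUM control operator for linear waves}, Experiment. Math., 19 (2010), pp.~93--120.

\bibitem{Lions}
{\sc J.-L. Lions}, {\em Exact controllability, stabilization and perturbations for distributed systems}, SIAM Rev., 30 (1988), pp.~1--68.

\bibitem{Lukes}
{\sc D.~L. Lukes}, {\em Stabilizability and optimal control}, Funkcial. Ekvac., 11 (1968), pp.~39--50.

\bibitem{MWY}
{\sc Y.~Ma, G.~Wang, and H.~Yu}, {\em Feedback law to stabilize linear infinite-dimensional systems}, arXiv:2201.06803.

\bibitem{MS}
{\sc R.~B. Melrose and J.~Sj\"ostrand}, {\em Singularities of boundary value problems. I, II}, Comm. Pure Appl. Math., 31 (1978), pp.~593--617, and 35 (1982), pp.~129--168.

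\bibitem{Nguyen}
{\sc H.-M. Nguyen}, {\em Stabilization of control systems associated with a strongly continuous group}, ESAIM Control Optim. Calc. Var., 32 (2026), Paper No.~1.

\bibitem{Sadov}
{\sc S.~Sadov}, {\em Lower bound for cyclic sums of Diananda type}, Arch. Math. (Basel), 106 (2016), pp.~135--144.

\bibitem{Sheremet}
{\sc D.~Sheremet}, {\em The sharp Sadov constant and local spectral stability for Shapiro--Diananda cyclic sums}, arXiv:2606.05504.

\bibitem{Slemrod}
{\sc M.~Slemrod}, {\em A note on complete controllability and stabilizability for linear control systems in Hilbert space}, SIAM J. Control, 12 (1974), pp.~500--508.

\bibitem{Urquiza}
{\sc J.~M. Urquiza}, {\em Rapid exponential feedback stabilization with unbounded control operators}, SIAM J. Control Optim., 43 (2005), pp.~2233--2244.

\bibitem{V1}
{\sc A.~Vest}, {\em Rapid stabilization in a semigroup framework}, arXiv:1301.5744.

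\bibitem{V2}
{\sc A.~Vest}, {\em On the structural properties of an efficient feedback law}, arXiv:1302.6023.

\end{thebibliography}
\end{document}
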